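# Computable Error Exponents for Loop-Free Quantum Programs with Fourier Transforms and Arithmetic Modulo $2^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Qafny triple specifies a quantum program for every register width $n$ at once. When the program meets its specification only approximately, one wants to know how fast the error falls with $n$. We compute this rate for loop-free programs built from $n$-qubit Fourier transforms, addition, multiplication and equality modulo $2^n$, fixed gates with algebraic entries, conditionals, and measurement. Our algorithm splits the widths into finitely many residue classes. On each class, the failure probability, maximized over classical inputs, is eventually zero or has a computable rational exponent $\lambda$. In the second case it is at most $n^{O(1)}2^{-\lambda n}$, and for each $\varepsilon>0$ it is at least $2^{-(\lambda+\varepsilon)n}$ outside a set of widths of density zero. Exponentially small error is therefore decidable for these programs. Whether the error is eventually at most $1/2$ is undecidable, even without multiplication.

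## 1 Introduction

Quantum programs are usually written for a symbolic register width. The Qafny proof system [2] supports this by describing states as nested sums of basis-kets with symbolic bounds. Li, Tagba, and Potanin [1] translate these sums into classical arrays and argue that quantum verification need be no harder than classical verification. Their theorems concern exact triples and the size of the resulting proof obligations.

A program can be useful even though its triple is false. A standard way to rotate a qubit is to add a constant to a register holding a Fourier state [19]. If the intended angle is $2\pi/3$, the result is wrong at every width, but the error can be as small as $O(4^{-n})$. This suggests a question about the triples of [1]: *can the rate at which a triple becomes true be computed from its text?*

There are two obstacles. First, the error is a maximum over exponentially many inputs, and replacing it by an average can change the rate. Second, the error depends on where the $2^n$-th roots of unity lie in the complex plane. Exact equalities survive Galois conjugation, but smallness does not. A short program can even have an error that reads the binary digits of an irrational algebraic number.

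We overcome both obstacles for a loop-free fragment of Qafny that we call the *ring fragment*. It has Fourier transforms and arbitrary polynomial arithmetic modulo $2^n$. It has no order comparisons, bit indexing, or Hadamard layers on whole registers.

### 1.1 Contributions and Roadmap

- We compute the worst-case error exponent of every well-formed triple in the ring fragment, and show that it is rational or infinite (Theorem 6.5).
- We effectively replace a maximum over inputs by a symbolic sum, losing only a polynomial factor in $n$ (Lemma 6.1). We then show that the irrational phases in that sum can cause exponential cancellation only on a set of widths of density zero (Lemma 6.3).
- For measurement-free programs in the fragment, we compute the decay exponent of their operator-norm distance to any precision (Corollary 6.6).
- We show that comparing the error with $1/2$ is undecidable, and that order comparisons make the exponent uncomputable (Theorem 6.7).

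## 2 Background

***Words and Balls.*** Put $N=2^n$ and $R_n=\mathbb Z/N$, for $n\ge1$. A *word* is an element of $R_n$, and a *level* is an element of $\{0,\dots,n\}$. A *ball of level* $\sigma$ is a coset of $2^\sigma R_n$. Balls form a binary tree, and every subset of $R_n$ is the disjoint union of its maximal balls.

We write $\mathbb Z_2$ for the 2-adic integers and $v$ for the valuation. For $z$ in $R_n$ or $\mathbb Z_2$, put
$$e_n(z)=\exp\bigl(2\pi\mathrm i\,(z\bmod N)/N\bigr).$$
The quantum Fourier transform is $\mathtt{QFT}|x\rangle=N^{-1/2}\sum_y e_n(xy)|y\rangle$. The bracket $[b]$ is $1$ if $b$ holds and $0$ otherwise.

***The Logic of the 2-adic Numbers.*** Consider the field $\mathbb Q_2$ with its valuation and ordered value group $\mathbb Z$. We use four facts.

- **(F1)** Its first-order theory is decidable (Ax–Kochen and Ershov [8]).
- **(F2)** Its definable subsets of $\mathbb Z^l$ are definable in Presburger arithmetic [9].
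- **(F3)** For each formula with field variables $x$ and integer variables $\gamma$, there are $\nu\ge1$ and finitely many $f_i\in\mathbb Z[x]$ such that its truth depends only on $\gamma$ and the sets $f_i(x)(1+2^\nu\mathbb Z_2)$. This is elimination of field quantifiers [10, §4].
- **(F4)** Every Presburger subset of $\mathbb N^l$ is a finite disjoint union of sets $u_0+\mathbb Nu_1+\dots+\mathbb Nu_s$, with $u_i\in\mathbb N^l$ and $u_1,\dots,u_s$ linearly independent [11].

The data in (F2)–(F4) can be found by search, since (F1) checks each candidate.

***Diophantine Tools.*** We also use three theorems from number theory.

- **(D1)** If $\beta\in\mathbb Z_2$ is algebraic and irrational and $\kappa>1$, only finitely many nonzero integers $m$ satisfy $|\beta-m|_2\le|m|^{-\kappa}$. This is Ridout's theorem [12], applied to $1/m$ with real target $0$ and 2-adic target $1/\beta$.
- **(D2)** In a finitely generated subgroup of $\mathbb C^*$, the equation $y_1+\dots+y_m=0$ has, up to scaling, finitely many solutions with no vanishing proper subsum [13].
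- **(D3)** For an étale endomorphism $\Psi$ of a complex quasiprojective variety, a point $x$, and a closed subvariety $W$, the set $\{k:\Psi^k(x)\in W\}$ is a finite union of points and arithmetic progressions [14, Theorem 1.3].

## 3 Overview

Our running example has a classical input $a\in R_n$, an $n$-qubit register $x$, and a qubit $q$:
$$
\begin{array}{l}
\{\,3a=-1,\quad x\mapsto|0\rangle,\quad q\mapsto|0\rangle\,\}\\
\qquad x\leftarrow x-1;\quad x\leftarrow\mathtt{QFT};\quad q\leftarrow\mathtt H;\quad \mathtt{if}\,(q)\,\{x\leftarrow x+a\}\\
\{\,q\mapsto(|0\rangle+e^{2\pi\mathrm i/3}|1\rangle)/\sqrt2\,\}.
\end{array}
$$
Adding $a$ multiplies $\mathtt{QFT}|{-1}\rangle$ by $e_n(a)$. The qubit therefore ends in $(|0\rangle+e_n(a)|1\rangle)/\sqrt2$.

For even $n$ we have $a=(N-1)/3$, and a test of the post-condition fails with probability $\sin^2(\pi/3N)$. The exponent is $2$. For odd $n$ we have $a=(2N-1)/3$, and the error tends to $3/4$. The exponent is $0$.

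Now conjugate the Fourier transform, replacing $e_n(z)$ by $e_n(3z)$. The phase becomes $e_n(-1)$, and the error tends to $3/4$ for even $n$ too. A method that treats all primitive $N$-th roots of unity alike thus misses the decay.

Finally, require instead that $a$ be even and $a^2+a+2=0$, and take $(|0\rangle+|1\rangle)/\sqrt2$ as the target state. By Hensel's lemma, $a=\alpha\bmod N$ for a fixed irrational $\alpha\in\mathbb Z_2$. The error $\sin^2(\pi a/N)$ is now governed by the digits of $\alpha$ just below position $n$.

**The main theorems.** Section 6.4 proves the following two statements in more precise form.

**Proposition 3.1 (Computable Rate).** For a well-formed triple in the ring fragment with worst-case error $\mathrm{err}(n)$, the value $\liminf_n-\frac1n\log_2\mathrm{err}(n)$ is rational or infinite, and it is computable.

**Proposition 3.2 (Undecidable Threshold).** For the same triples, it is undecidable whether $\mathrm{err}(n)\le1/2$ for all large $n$.

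## 4 The Source Language: The Ring Fragment

### 4.1 Programs

A program has finitely many $n$-qubit registers, single qubits, and classical word variables. We regard the value of a qubit as a word in $\{0,1\}$. A *ring formula* is a first-order formula over $(R_n,+,\cdot,0,1,=)$. Statements are sequences of the following operations, in which polynomials and formulas may mention classical variables.

1. An *oracle* permutes the basis-kets, with its graph given by a ring formula. Examples are $x\leftarrow x+yz$ and $q\leftarrow q\oplus[x=y^2]$.
2. A *phase* multiplies each basis-ket by $e_n(p)$, for an integer polynomial $p$ in the variables.
3. $\mathtt{QFT}$ or its inverse acts on one register.
4. A fixed unitary with algebraic entries acts on some of the single qubits.
5. A conditional $\mathtt{if}\,(b)\,\{\mu\}$ has a ring formula as its guard. Its body is measurement-free and does not modify the variables of $b$.
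6. A computational-basis measurement stores its outcome in a fresh classical variable.

Later statements may use a measurement's outcome. Unlike in [1], they cannot read its probability. For a classical input $a$ and a list $o$ of outcomes, the program denotes an operator $K_{a,o}$, with $\sum_oK_{a,o}^\dagger K_{a,o}=I$.

### 4.2 Triples and Their Errors

A *state expression* is a finite linear combination, with algebraic coefficients, of Qafny-style sums
$$2^{cn/2}\sum_{j_1,\dots,j_l\in R_n}[b]\;e_n(p)\;|p_1,\dots,p_m\rangle .$$
Here $c\in\mathbb Z$, $b$ is a ring formula, and $p,p_1,\dots,p_m$ are integer polynomials in the indices and classical variables.

A pre-condition consists of a ring formula $P(a)$ and a state expression $\psi_a$ for all qubits. A post-condition consists of a ring formula $Q(a,o)$ and a state expression $\varphi_{a,o}$ for some, possibly none, of the registers and single qubits.

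A triple is *well-formed* if its oracles are bijections, $\psi_a$ is a unit vector whenever $P$ holds, and $\varphi_{a,o}$ is a unit vector whenever $P\wedge Q$ holds. We assume this throughout. Define
$$\mathrm{err}(n,a)=[P(a)]\Bigl(1-\sum_o[Q(a,o)]\,\bigl\|(\langle\varphi_{a,o}|\otimes I)K_{a,o}\psi_a\bigr\|^2\Bigr),\qquad \mathrm{err}(n)=\max_a\mathrm{err}(n,a).$$
This is the probability that a run violates $Q$ or fails the projective test for $\varphi$. The triple holds at width $n$, up to global phase, exactly when $\mathrm{err}(n)=0$.

## 5 The Intermediate Representation: Word Sums

A family $X=(X_n)$ of sets of tuples of words and levels is *definable* if one formula over $\mathbb Q_2$, with $n$ as an integer variable, defines its preimage under reduction modulo $2^n$. Ring formulas give definable families, as does congruence of words modulo $2^\sigma$ for a level variable $\sigma$. Definability is preserved by Boolean operations and by quantifiers over words or levels. We write $X_{n,a}$ for the fiber over $a$.

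A *count* is a finite linear combination, with algebraic coefficients, of functions $2^{cn/2}|X_{n,a}|$, where $c\in\mathbb Z$ and $X$ is definable. A *word sum* is a function
$$F(n,a)=\sum_{z\in R_n}h(n,a,z)\,e_n(z),$$
where $h$ is a count. It is *closed* if $n$ is its only argument.

Counts and the functions $e_n(p)$ are word sums. Word sums are effectively closed under linear combinations and summation over a variable. They are also closed under products, by convolving the counts, and under complex conjugation.

**Lemma 5.1 (Translation).** The matrix entries of $K_{a,o}$ and the function $\mathrm{err}(n,a)$ are word sums, computable from the triple.

*Proof.* The entries of oracles, measurements, and fixed gates are counts. The entries of phases and Fourier transforms are counts times some $e_n(p)$. A conditional whose body has entries $K(y,x)$ has entries $[b(x)]K(y,x)+[\neg b(x)][x=y]$. Sequencing multiplies entries and sums over the intermediate basis-ket. The amplitudes of state expressions are word sums as well, so the closure properties apply to the formula for $\mathrm{err}(n,a)$. ∎

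For a definable set $X$ of tuples $(a,t,\gamma)$, with $t$ a word and $\gamma$ a tuple of levels, fix $n$ and $a$. Call a ball *mixed* if, for some $\gamma$, it contains a $t$ with $(a,t,\gamma)\in X_n$ and a $t'$ with $(a,t',\gamma)\notin X_n$.

**Lemma 5.2 (Few Mixed Balls).** There is a computable $B$, independent of $n$ and $a$, such that each level has at most $B$ mixed balls. Each fiber $X_{n,a,\gamma}\subseteq R_n$ also has at most $B$ maximal balls of each level.

*Proof.* Take $f_i$ and $\nu$ from (F3), and lift the words of $a$ to $\mathbb Z_2$. Let $\Omega\subset\overline{\mathbb Q}_2$ consist of the roots of those $f_i(a,\cdot)$ that are not identically zero. Its size is bounded by the degrees, and it does not depend on $\gamma$.

Suppose that $v(t-\beta)\le\sigma-\nu$ for all $\beta\in\Omega$. If $t'\equiv t\pmod{2^\sigma}$, then each ratio $(t'-\beta)/(t-\beta)$ is congruent to $1$ modulo $2^\nu$. Hence $f_i(a,t')\in f_i(a,t)(1+2^\nu\mathbb Z_2)$ for all $i$, and the ball of level $\sigma$ around $t$ is not mixed. Every $t$ in a mixed ball of level $\sigma$ therefore satisfies
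$$v(t-\beta)>\sigma-\nu\quad\text{for some }\beta\in\Omega.\tag{1}$$
Each $\beta$ accounts for at most $2^\nu$ such balls. Finally, a maximal ball of positive level has a mixed parent, and distinct maximal balls have distinct parents. ∎

**Lemma 5.3 (Bounded Support).** Given a word sum $F=\sum_zh\,e_n(z)$, one can compute a representation
$$h(n,a,z)=\sum_{k=1}^{r}c_k\,2^{s_kn/2}\sum_{\gamma:\,(a,z,\gamma)\in Y^k_n}2^{\ell_k(\gamma)},\tag{2}$$
where the $Y^k$ are definable, $\gamma$ consists of levels, $c_k$ is algebraic, $s_k\in\mathbb Z$, and $\ell_k$ is an integer linear form. One can also compute a definable $E$, with $|E_{n,a}|$ bounded by a constant, such that
$$F(n,a)=\sum_{z\in E_{n,a}}h(n,a,z)\,e_n(z).$$

*Proof.* For a fiber $X_{n,b}\subseteq R_n$ of a definable family, Lemma 5.2 gives
$$|X_{n,b}|=\sum_{i=1}^{B}\sum_{\delta=0}^n2^\delta\,[X_{n,b}\text{ has at least }i\text{ maximal balls of level }n-\delta].$$
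The bracketed conditions are definable. This replaces one summed word by a summed level, and repeating it gives (2).

Define the *type* of $z$ as $\{(k,\gamma):(a,z,\gamma)\in Y^k_n\}$. By (2), the value $h(n,a,z)$ is determined by $n$ and the type. Let $E_{n,a}$ consist of those $z$ whose type differs from that of $z+N/2$. For such $z$, the ball $\{z,z+N/2\}$ is mixed for some $Y^k$, so Lemma 5.2 bounds $|E_{n,a}|$. All other terms cancel in pairs, because $e_n(z+N/2)=-e_n(z)$. ∎

## 6 Computing the Error Exponent

We first remove the classical inputs. We then expand the resulting closed word sum and show that its leading term is rarely small.

### 6.1 Eliminating the Classical Inputs

We cut the range of an input into $O(n)$ balls so that, on each, the maximum of $|F|^2$ is within a constant factor of its average. To prove this, we group the phases in Lemma 5.3 that move together and show that different groups are nearly orthogonal.

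**Lemma 6.1 (Maximum Elimination).** Given a word sum $F(n,a,t)$ with $t$ a word, one can compute a word sum $G(n,a)$ such that, for some constant $C$ and all $n$ and $a$,
$$C^{-1}\max_t|F(n,a,t)|^2\le G(n,a)\le Cn\max_t|F(n,a,t)|^2 .$$

*Proof.* We suppress $n$ and $a$. No constant below depends on them. By Lemma 5.3,
$$F(t)=\sum_{z\in E_t}h(t,z)e_n(z),\qquad |E_t|\le B,$$
where $B\ge1$ and $h(t,z)$ depends only on the type $\tau(t,z)$.

*Step 1: the partition.* A *listing over $t$* is a tuple $p=(t,z_1,\dots,z_m)$ in which the $z_i$ enumerate $E_t$ without repetition. For $S\subseteq\{1,\dots,m\}^2$ and listings of the same length, write $p\sim_Sp'$ if
$$\tau(t,z_i)=\tau(t',z_i')\ \text{ for all }i,\qquad z_i-z_j=z_i'-z_j'\ \text{ for all }(i,j)\in S.$$
This is a definable equivalence relation. Let $T_S(p)$ be the set of $t'$ over which there is some $p'\sim_Sp$. Let $\rho_S(p)$ be the level of the maximal ball of $T_S(p)$ containing $t$.

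Let $\Lambda(t)$ be the set of all $\rho_S(p)$, as $S$ varies and $p$ ranges over the listings over $t$. Its size is at most a constant $B_1$. The *profile* of $t$ consists of $\Lambda(t)$ and the multiset $\{\tau(t,z):z\in E_t\}$. Equality of profiles is definable.

Let $\mathcal D$ be the partition of $R_n$ into maximal balls of constant profile, and let $\sigma(t)$ be the level of the ball containing $t$. Put
$$G=\sum_{D\in\mathcal D}\operatorname{avg}_{t\in D}|F(t)|^2=\sum_t2^{\sigma(t)-n}|F(t)|^2 .$$
This is a computable word sum, since $2^{\sigma(t)}$ counts the words divisible by $2^{n-\sigma(t)}$.

*Step 2: the upper bound.* Suppose a ball contains points $t,t'$ with different profiles. If $\Lambda(t)\ne\Lambda(t')$, the ball is mixed for the definable relation $\gamma\in\Lambda(t)$.

Otherwise the multisets differ. At most $2B$ types occur in them, so $M=4B^2$ indices $(k_1,\gamma_1),\dots,(k_M,\gamma_M)$ suffice to tell these types apart. The ball is then mixed for a relation of the following form: exactly $j$ elements of $E_t$ have a prescribed membership pattern at these indices. With the $\gamma_i$ as level variables, there are finitely many such relations, all definable.

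By Lemma 5.2, each level has boundedly many balls of nonconstant profile. Every ball of $\mathcal D$ other than $R_n$ is a child of one of these. Hence $|\mathcal D|=O(n)$, which gives the upper bound.

*Step 3: grouping the phases.* Fix $t_0\in D\in\mathcal D$ with $F(t_0)\neq0$, and a constant $L$ to be chosen in Step 4. Start with $\sigma$ equal to the level of $D$. While $\Lambda(t_0)$ has an element in $(\sigma,\sigma+L]$, move $\sigma$ to that element. This stops within $B_1$ moves. The ball $D'$ of level $\sigma$ around $t_0$ then satisfies
$$D'\subseteq D,\qquad |D'|\ge2^{-B_1L}|D|,\qquad\Lambda(t_0)\cap(\sigma,\sigma+L]=\emptyset.\tag{3}$$

Among the pairs $(p,S)$ with $p$ over $t_0$ and $T_S(p)\supseteq D'$, choose one with $|S|$ largest. Such pairs exist, because the profile is constant on $D$ and so $S=\emptyset$ works. By maximality, $S$ is an equivalence relation. Let $J$ contain one index from each of its classes.

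Let $\mathcal C$ be the set of listings $p'\sim_Sp$ over points of $D'$. Each point of $D'$ carries between $1$ and $B!$ of them. For every $p'\in\mathcal C$,
$$F(t')=\sum_{j\in J}c_j\,e_n(z_j'),\qquad c_j=\sum_{i:\,(i,j)\in S}h(t_0,z_i)\,e_n(z_i-z_j).\tag{4}$$
The coefficients $c_j$ do not depend on $p'$.

*Step 4: near-orthogonality.* Fix distinct $i,j\in J$, and put
$$S'=S\cup\{(i,j)\},\qquad\mathcal C_w=\{p'\in\mathcal C:z_i'-z_j'=w\}.$$
Suppose $p'\in\mathcal C_w$, and let $T=T_{S'}(p')$. Every listing in $\mathcal C_w$ lies over $T\cap D'$.

We have $T\not\supseteq D'$. Otherwise some $p''\sim_{S'}p'$ would lie over $t_0$, and $(p'',S')$ would contradict the maximality of $|S|$. So every maximal ball of $T$ that meets $D'$ has level greater than $\sigma$. That level belongs to $\Lambda(t'')=\Lambda(t_0)$ for any $t''$ in the ball. By (3), it exceeds $\sigma+L$.

By Lemma 5.2 with parameters $(a,p')$, the set $T$ has at most $B_2$ maximal balls of each level, for a constant $B_2$. Therefore
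$$|\mathcal C_w|\le B!\,B_2\sum_{\rho>\sigma+L}2^{n-\rho}\le B!\,B_2\,2^{-L}|\mathcal C|.$$

Now $\sum_w|\mathcal C_w|e_n(w)$ is a word sum in the parameters $(a,p,\sigma)$. By Lemma 5.3, at most $B_3$ of its terms remain after cancellation, for a constant $B_3$. Thus
$$\bigl|\operatorname{avg}_{p'\in\mathcal C}e_n(z_i'-z_j')\bigr|\le B_3\,B!\,B_2\,2^{-L}.$$
The constants $B_2$ and $B_3$ come from finitely many definable families, none of which mentions $L$. We may therefore choose $L$ to make this bound at most $1/(2B)$.

*Step 5: the lower bound.* Expanding (4) and applying Cauchy–Schwarz gives
$$\operatorname{avg}_{\mathcal C}|F|^2\ge\sum_j|c_j|^2-\frac1{2B}\Bigl(\sum_j|c_j|\Bigr)^2\ge\frac1{2B}\Bigl(\sum_j|c_j|\Bigr)^2\ge\frac{|F(t_0)|^2}{2B}.$$
On the other hand,
$$\operatorname{avg}_{\mathcal C}|F|^2\le B!\operatorname{avg}_{D'}|F|^2\le B!\,2^{B_1L}\,G.$$
Since $t_0$ was arbitrary, the lower bound follows. ∎

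### 6.2 Expanding a Closed Word Sum

**Lemma 6.2 (Leading Term).** Given a closed word sum $G$, one can compute $d\ge1$ and determine, for each residue class modulo $d$, one of the following descriptions of $G(n)$ for large $n$ in that class.

1. $G(n)=0$.
2. For a computed $\theta\in\mathbb Q$ and some $\delta>0$,
$$G(n)=2^{-\theta n}\Bigl(\sum_{j=1}^sp_j(n)\,e_n(\alpha_j)+O(2^{-\delta n})\Bigr).$$
Here $s\ge1$, the $p_j\in\mathbb C[X]$ are nonzero, and the $\alpha_j\in\mathbb Z_2$ are algebraic with pairwise irrational differences.

*Proof.* *Locating the phases.* Apply Lemma 5.3, and apply (F3) to the sets $Y^k$ with a common $\nu$. Since $G$ is closed, the resulting polynomials lie in $\mathbb Z[z]$. Discard zero polynomials, and let $A$ be the finite set of roots in $\mathbb Z_2$ of the others. Each $\alpha\in A$ is defined by a polynomial and finitely many initial digits, which can be found using (F1).

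Roots outside $\mathbb Z_2$ have positive distance from $\mathbb Z_2$. So for large $n$, condition (1) at level $n-1$ places $E_n$ in the disjoint sets
$$\{\alpha+j2^{n-\nu}:0\le j<2^\nu\},\qquad\alpha\in A.$$
These sets are invariant under adding $N/2$, so the terms outside them cancel in pairs. Hence
$$G(n)=\sum_{\alpha\in A}e_n(\alpha)\sum_{j<2^\nu}e_\nu(j)\,h(n,\alpha+j2^{n-\nu}).$$

*Evaluating the coefficients.* The word $2^{n-\nu}$ is definable. Its lifts are the elements of valuation $n-\nu$ that lie in $2^iw^{2^\nu}(1+2^\nu\mathbb Z_2)$ for some $w\ne0$ and $0\le i<2^\nu$. By (F2), each set
$$\Pi=\{(n,\gamma):n\ge\nu,\ (\alpha+j2^{n-\nu},\gamma)\in Y^k_n\}$$
is therefore Presburger. Decompose it by (F4). Every period has a positive $n$-coordinate, because levels are at most $n$. Consequently $\sum_{(n,\gamma)\in\Pi}2^{\ell_k(\gamma)}T^n$ is a computable finite sum of fractions
$$\frac{2^{b_0}T^{n_0}}{\prod_i(1-2^{b_i}T^{n_i})},\qquad b_i\in\mathbb Z,\quad n_i\ge1.$$
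Each pole is a root of unity times a rational power of $2$. Partial fractions and (2) now give a modulus $d$ such that, for large $n$ in each class,
$$G(n)=\sum_{\alpha\in A}\sum_bP_{\alpha,b}(n)\,2^{-bn}\,e_n(\alpha).$$
Here $b$ ranges over finitely many rationals, and the $P_{\alpha,b}$ are computable polynomials with algebraic coefficients.

*Merging rationally related phases.* Choose representatives $\alpha_j$ of $A$ modulo $\mathbb Q$. This is effective: a difference of elements of $A$ is a root of a computable nonzero resultant, and (F1) compares it with each rational root.

Let $q=u/w$ with $w$ odd. Choose an integer $\kappa$ with $w\mid u+\kappa2^n$. The choice can be made periodic in $n$. Since $(u+\kappa2^n)/w$ is an integer congruent to $q$ modulo $2^n$,
$$e_n(q)=\exp(2\pi\mathrm i\kappa/w)\exp(2\pi\mathrm i\,q\,2^{-n}).$$
After replacing $d$ by a multiple, we obtain on each class
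$$G(n)=\sum_je_n(\alpha_j)\,\Phi_j(n,2^{-n}),\qquad\Phi_j(X,T)=\sum_{b,q}P_{j,b,q}(X)\,T^b\exp(2\pi\mathrm i\,qT).$$
The sums are finite, and the coefficients of the $P_{j,b,q}$ are computable algebraic numbers. If they all vanish, we are in case 1.

*Finding the first nonzero order.* The functions $T^b\exp(2\pi\mathrm i\,qT)$ on $T>0$ are linearly independent. Indeed, in a linear relation, the trigonometric polynomial multiplying the largest power of $T$ would tend to zero as $T\to\infty$, and so would vanish.

Thus, outside case 1, expanding the exponentials gives series $\Phi_j=\sum_\theta p_{j,\theta}(X)T^\theta$ that are not all zero. Their exponents have a common denominator and are bounded below, and their degrees in $X$ are bounded. Their coefficients lie in $\overline{\mathbb Q}[\pi]$, where equality is decidable because $\pi$ is transcendental.

Search for the least $\theta$ with some $p_{j,\theta}\ne0$, and keep the indices $j$ for which this holds. The terms of higher order give the stated remainder. ∎

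### 6.3 Ruling Out Cancellation

Lemma 6.2 gives an upper bound, but its leading term oscillates with the digits of the $\alpha_j$. We control it through the identity $e_{n-k}(\alpha)=e_n(\alpha)^{2^k}$. Cancellation at several nearby widths imposes several approximate polynomial equations on one point.

**Lemma 6.3 (Non-Cancellation).** Let $p_1,\dots,p_s\in\mathbb C[X]$ be nonzero, with $s\ge1$. Let $\alpha_1,\dots,\alpha_s\in\mathbb Z_2$ be algebraic with pairwise irrational differences, and put $g(n)=\sum_jp_j(n)e_n(\alpha_j)$. For each $\varepsilon>0$, the set
$$U_0=\{n:|g(n)|<2^{-\varepsilon n}\}$$
has density zero.

*Proof.* The case $s=1$ is immediate. Let $s\ge2$, and suppose that $U_0$ has positive upper density.

*Step 1: simultaneous cancellation.* Let $U$ have upper density $\eta>0$, and let $M\ge1$. Among any more than $1/\eta$ translates $U+jM$, two intersect in positive upper density. So $U\cap(U+k)$ has positive upper density for arbitrarily large $k$.

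We can therefore choose $k_1<k_2<\cdots$ so that each $U_i=U_{i-1}\cap(U_{i-1}+k_i)$ has positive upper density. If $n\in U_i$, then $n-k_1,\dots,n-k_i$ all lie in $U_0$.

On $\mathbb C\times(\mathbb C^*)^s$, define
$$g_k(x,u)=\sum_jp_j(x-k)\,u_j^{2^k}.$$
With $u(n)=(e_n(\alpha_j))_j$, we have $g_k(n,u(n))=g(n-k)$ for $n>k$. Let $V$ be the common zero set of $g_{k_1},g_{k_2},\dots$.

*Step 2: at each point of $V$, some ratio $u_j/u_{j'}$ with $j\neq j'$ is a root of unity.* Fix $(x,u)\in V$. The map $\Psi(x,u)=(x-1,u_1^2,\dots,u_s^2)$ is étale, and $g_k=g_0\circ\Psi^k$. By (D3), $g_k(x,u)=0$ for all $k$ in some progression $b+c\mathbb N$ with $b,c\ge1$. In particular, it vanishes for $k=b(1+c)^m$, $m\ge0$.

Write $p_j(x-k)=\sum_lc_{jl}k^l$. The $c_{jl}$ are not all zero. For the chosen values of $k$, the nonzero terms of
$$\sum_{j,l}c_{jl}\,k^l\,u_j^{2^k}=0$$
lie in one finitely generated multiplicative group. Choose a minimal vanishing subsum for each $k$. By (D2) and the pigeonhole principle, there are $(j,l)\ne(j',l')$ for which
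$$k^{l-l'}(u_j/u_{j'})^{2^k}$$
takes the same value infinitely often. Taking absolute values forces $|u_j/u_{j'}|=1$ and $l=l'$. Hence $j\ne j'$, and $u_j/u_{j'}$ is a root of unity.

*Step 3: a polynomial identity.* Put $\Delta_M(u)=\prod_{j<j'}(u_j^M-u_{j'}^M)$. By Step 2, the zero sets of the $\Delta_M$ cover $V$. An irreducible complex variety is not a countable union of proper closed subvarieties. So each component of $V$ lies in one of these zero sets, and passing to a common multiple gives a single $\Delta_M$ that vanishes on $V$.

By the Nullstellensatz, there are $r,i\ge1$ and $h_l\in\mathbb C[x,u^{\pm1}]$ with
$$\Delta_M^r=\sum_{l\le i}h_l\,g_{k_l}.$$
Evaluating at $(n,u(n))$ for $n\in U_i$ gives $|\Delta_M(u(n))|^r\le n^{O(1)}2^{-\varepsilon n}$.

*Step 4: the contradiction.* It follows that, for some fixed $\beta=M(\alpha_j-\alpha_{j'})$ with $j\ne j'$ and some $\delta\in(0,1)$, infinitely many $n$ satisfy $|e_n(\beta)-1|\le2^{-\delta n}$.

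Let $m_n\equiv\beta\pmod N$ be an integer with $|m_n|\le N/2$. Since $|e_n(\beta)-1|\ge4|m_n|/N$, these $n$ satisfy
$$|m_n|\le2^{(1-\delta)n},\qquad|\beta-m_n|_2\le2^{-n}.$$
The $m_n$ take infinitely many values, because they converge 2-adically to the irrational $\beta$. This contradicts (D1) with $\kappa=1/(1-\delta)$. ∎

### 6.4 The Exponent and Threshold Theorems

On a residue class, we say that a sequence $G$ *has exponent $\infty$* if it is eventually zero. It *has exponent* $\theta\in\mathbb R$ if both of the following hold on that class:

- $|G(n)|\le n^{O(1)}2^{-\theta n}$ for all large $n$;
- for each $\varepsilon>0$, $|G(n)|\ge2^{-(\theta+\varepsilon)n}$ outside a set of density zero.

**Theorem 6.4 (Exponents of Word Sums).** Given a closed word sum, one can compute $d\ge1$ and $\theta_0,\dots,\theta_{d-1}\in\mathbb Q\cup\{\infty\}$ such that it has exponent $\theta_r$ on the class $n\equiv r\pmod d$.

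*Proof.* Apply Lemma 6.2. In its second case, the upper bound is immediate. For the lower bound, apply Lemma 6.3 with a parameter smaller than both $\varepsilon$ and $\delta$. Outside a set of density zero, the leading term then dominates the remainder. ∎

This applies in particular to $\sum_{x\in R_n^k}e_n(f(x))$ for every integer polynomial $f$.

**Theorem 6.5 (Error Exponent).** Given a well-formed triple in the ring fragment, one can compute $d\ge1$ and $\lambda_0,\dots,\lambda_{d-1}\in\mathbb Q_{\ge0}\cup\{\infty\}$ such that $\mathrm{err}(n)$ has exponent $\lambda_r$ on the class $n\equiv r\pmod d$. Consequently
$$\liminf_{n\to\infty}-\tfrac1n\log_2\mathrm{err}(n)=\min_r\lambda_r,$$
and it is decidable whether $\mathrm{err}(n)\le2^{-\Omega(n)}$.

*Proof.* Suppose the triple has $k$ classical inputs. Apply Lemma 5.1, and then apply Lemma 6.1 once for each input. This yields a closed word sum $G$ and a constant $C$ with
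$$C^{-1}\,\mathrm{err}(n)^{2^k}\le G(n)\le Cn^C\,\mathrm{err}(n)^{2^k}.$$
Take $\lambda_r=\theta_r/2^k$, with $\theta_r$ from Theorem 6.4. These values are nonnegative because $\mathrm{err}(n)\le1$. The error is exponentially small exactly when all of them are positive. ∎

Every nonnegative rational occurs as an exponent. A program that samples $u$ uniform words, and fails when all of them satisfy $x^w=0$, has error $2^{-u\lceil n/w\rceil}$.

The next statement covers arbitrary quantum inputs, at the cost of giving the exponent only approximately.

**Corollary 6.6 (Operator Norm).** Let $U_n$ and $V_n$ be the unitaries of two measurement-free programs in the ring fragment, on the same qubits and without classical inputs. Put $\lambda=\liminf_n-\frac1n\log_2\|U_n-V_n\|$. One can decide whether $\lambda=\infty$, and otherwise compute $\lambda$ to any prescribed precision.

*Proof.* Let $A=U_n-V_n$, and let $w$ be the number of $n$-qubit registers. By Lemma 5.1, $S_k(n)=\operatorname{tr}((A^\dagger A)^k)$ is a closed word sum. It satisfies
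$$\|A\|^{2k}\le S_k(n)\le2^{wn+O(1)}\|A\|^{2k}.$$
Theorem 6.4 computes $\vartheta_k=\liminf_n-\frac1n\log_2S_k(n)$, and $\vartheta_k/(2k)\le\lambda\le(\vartheta_k+w)/(2k)$. ∎

**Theorem 6.7 (Undecidability).**

1. For well-formed triples in the ring fragment, it is undecidable whether $\mathrm{err}(n)\le1/2$ for all large $n$. This holds even when all polynomials in the triple have degree at most one.
2. If pre-conditions may also use the unsigned order on words, it is undecidable whether the error is exponentially small.

*Proof.* Solvability of a system $f_1=\dots=f_m=0$ of integer polynomials of degree at most two in $a_1,\dots,a_k$ is undecidable, over $\mathbb Z$ and over $\mathbb N$ [20].

(1) Let $H$ be a power of two exceeding the sum of the absolute values of all coefficients. Put $s(z)=\sin^2(\pi z/N)$ and
$$W(a)=\sum_is(f_i(a))+\frac1N\sum_js(a_j)-\frac1{HN^2}.$$

A controlled addition of $a_j$ to $\mathtt{QFT}|{-a_i}\rangle$ gives the control qubit the relative phase $e_n(a_ia_j)$. Affine additions thus produce the phase $e_n(f(a))$ for any $f$ of degree at most two. Placing them between two Hadamard gates and measuring gives an event of probability $s(f(a))$. Measuring $\mathtt{QFT}|0\rangle$ gives an event of probability $1/N$. With fair coins and independent repetitions, the absolute value of each term of $W$ is therefore the probability of an event.

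Take a power of two $M\ge m+k$. The program runs all these experiments and samples one of $2M$ equally likely cases. The post-condition is as follows.

- Among the first $M$ cases, there is one for each of the $m+k$ nonnegative terms of $W$, and it succeeds when that term's event occurs. The others fail.
- Among the last $M$ cases, one fails exactly when the event of probability $1/(HN^2)$ occurs. The others succeed.

With $P$ true and all qubits initially zero, $\mathrm{err}(n,a)=\frac12-\frac{W(a)}{2M}$.

An integer solution $a$ gives $W(a)=O(N^{-3})-1/(HN^2)<0$ for all large $n$. Conversely, suppose that $W(a)<0$ at some width with $N>H$, and take representatives $|a_j|\le N/2$. We have $s(z)\ge4z^2/N^2$ for $|z|\le N/2$. Hence every $f_i(a)\equiv0\pmod N$, and every $a_j^2<N/(4H)$. This gives $|f_i(a)|<N$, so $f_i(a)=0$ in $\mathbb Z$. Thus the error is eventually at most $1/2$ exactly when the system is unsolvable.

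(2) The formula $\forall y\,(y\ne0\wedge y^3=0\to a_j<y)$ says, for large $n$, that $a_j<2^{\lceil n/3\rceil}$. Take these bounds and the equations $f_i(a)=0$ as the pre-condition, and take false as the post-condition. For large $n$, the bounds prevent overflow. The error is eventually $1$ if the system has a solution in $\mathbb N$, and eventually $0$ otherwise. ∎

## 7 Related Work

***Quantum Proof Systems.*** Our programs and state expressions are adapted from Qafny [1, 2], and word sums are a form of path sum [6]. We work from the quantum semantics and do not use the translation theorems of [1]. The measurement translation there adds the squared moduli of array cells, which in general gives the outcome probability only after cells with equal basis vectors have been merged. For example, $\mathtt H;\mathtt H$ on $|0\rangle$ produces two cells of amplitude $1/2$ for the certain outcome $0$. Chareton, Issa, and Péchoux prove that validity is undecidable in a path-sum logic with unbounded integers [5, Theorem 4.2].

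***Verification for All Widths.*** Abdulla et al. [3] and Chuklanov [4] decide exact properties of circuit families described by weighted automata. The family of Fourier transforms of all widths has no finite weighted word automaton [4, §4.2], and these procedures do not compute error rates. The closest precedent in method is the work of Barthe, Jacomme, and Kremer [7]. They use zeta functions to decide equivalence of classical probabilistic programs over all extensions of a finite field, and they also study quantitative variants. Their probabilities are normalized point counts, so the oscillation in Section 6.3 does not arise. We know of no earlier algorithm for the error exponent of quantum programs with Fourier transforms of unbounded width.

***Exponential Sums.*** Lemmas 5.2 and 5.3 and the first half of Lemma 6.2 are effective versions of ideas from Denef's rationality theorem [15] and Igusa's stationary-phase expansions [16].

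Cluckers, Gordon, and Halupczok prove an approximate-supremum theorem for a broader class of exponential functions [17, Theorem 2.1.3]. It is the precedent for Lemma 6.1, including the use of orthogonality. We need a version that is effective and keeps the modulus out of the field parameters, so that the $\alpha_j$ are fixed algebraic numbers.

The framework of [17] is uniform in the additive character. Theorem 6.4 concerns the particular character used by the Fourier transform, for which the exponent can be different (Section 3). Using Roth-type theorems to restrict the digits of algebraic numbers is a well-established technique [18]. Lemma 6.3 reduces cancellation among arbitrarily many phases to such a restriction.

## 8 Conclusion, Future Work, and Limitations

For loop-free programs with Fourier transforms and ring arithmetic modulo $2^n$, the exponential rate at which a triple becomes true is rational or infinite, and it can be computed. This holds even though the error can depend on the digits of algebraic numbers and cannot be compared with $1/2$ algorithmically.

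We give no complexity bound for the algorithm. We also do not decide whether the error merely tends to zero, since exponent $0$ leaves that question open.

The lower bounds allow a set of exceptional widths of density zero, and we do not know whether this set is always finite. Already for $e_n(\alpha)+e_n(-\alpha)-2/3$, proving finiteness requires excluding rare, long agreements between the digits of $\alpha$ and those of $\arccos(1/3)/2\pi$.

Two further questions are whether the operator-norm exponent of Corollary 6.6 is rational whenever it is finite, and whether its positivity is decidable.

## References

1. L. Li, Z. D. Tagba, A. Potanin. Connecting quantum proof systems and Hoare logic. arXiv:2610.34723, 2026.
2. L. Li et al. Qafny: A quantum-program verifier. ECOOP 2024.
3. P. A. Abdulla, Y.-F. Chen, M. Hečko, L. Holík, O. Lengál, J.-A. Lin, R. S. Thinniyam. Parameterized verification of quantum circuits. arXiv:2511.19897, 2025.
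4. P. Chuklanov. Parameterized equivalence checking of quantum circuit generators via weighted automata. arXiv:2611.12049, 2026.
5. C. Chareton, J. Issa, R. Péchoux. An effective quantum Hoare logic for hybrid quantum programs with unbounded loops. arXiv:2607.08548, 2026.
6. M. Amy. Towards large-scale functional verification of universal quantum circuits. QPL 2018.
7. G. Barthe, C. Jacomme, S. Kremer. Universal equivalence and majority of probabilistic programs over finite fields. *ACM Trans. Comput. Log.* 23(1), 2022.
8. J. Ax, S. Kochen. Diophantine problems over local fields II. *Amer. J. Math.* 87, 1965; Yu. L. Ershov. On elementary theories of local fields. *Algebra i Logika* 4, 1965.
9. R. Cluckers. Presburger sets and P-minimal fields. *J. Symbolic Logic* 68, 2003.
10. J. Flenner. Relative decidability and definability in henselian valued fields. *J. Symbolic Logic* 76, 2011.
11. R. Ito. Every semilinear set is a finite union of disjoint linear sets. *J. Comput. System Sci.* 3, 1969.
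12. D. Ridout. The $p$-adic generalization of the Thue–Siegel–Roth theorem. *Mathematika* 5, 1958.
13. J.-H. Evertse, H. P. Schlickewei, W. M. Schmidt. Linear equations in variables which lie in a multiplicative group. *Ann. of Math.* 155, 2002.
14. J. P. Bell, D. Ghioca, T. J. Tucker. The dynamical Mordell–Lang problem for étale maps. *Amer. J. Math.* 132, 2010.
15. J. Denef. The rationality of the Poincaré series associated to the $p$-adic points on a variety. *Invent. Math.* 77, 1984.
16. J. Igusa. *Lectures on Forms of Higher Degree.* Tata Institute, 1978.
17. R. Cluckers, J. Gordon, I. Halupczok. Uniform analysis on local fields and applications to orbital integrals. *Trans. Amer. Math. Soc. Ser. B* 5, 2018.
18. B. Adamczewski, Y. Bugeaud. On the complexity of algebraic numbers I. *Ann. of Math.* 165, 2007.
19. A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation.* AMS, 2002.
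20. Yu. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.
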